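\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pv}{\mathfrak{p}}
\newcommand{\dv}{\mathfrak{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title[Nonconvex storage fees]{The sharp duality gap for optimal transport with nonconvex storage fees}
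\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22, 49N15, 90C26}

\begin{document}

\begin{abstract}
Bansil and Kitagawa proved strong duality for semi-discrete optimal transport with a convex storage fee. We extend their theorem to nonconvex fees charged by any number of independent companies. Suppose the nonconvexities of each company have height at most $\rho$ and width at most $m$. For a semiconcave Lipschitz cost in dimension $n\geq 2$ and an arbitrary source measure, we show the duality gap is at most $\rho+C\min\{m^{2/n},\rho^{2/(n+2)}\}$, where $C$ does not depend on the number of warehouses or companies. The convex case is $\rho=m=0$. The estimate is optimal up to a constant for all $\rho,m\in(0,1]$, and has an equally sharp version for H\"older costs. We also extend the characterization of optimizers. The proof rests on a Shapley--Folkman type theorem in the Wasserstein distance, which has no logarithmic loss in the critical dimension two.
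\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Optimal transport with nonconvex storage fees}

Let $\mu$ be a probability measure on a compact set $X\subset\R^n$, let $Y=\{y_j\}_{j=1}^N$ be a finite set, and let $c:X\times Y\to\R$ be continuous. For $\lambda$ in the simplex $\Lambda:=\{\lambda\in[0,\infty)^N\mid\sum_j\lambda^j=1\}$, write $\nu_\lambda:=\sum_j\lambda^j\delta_{y_j}$, and let $\Pi(\mu,\nu_\lambda)$ be the set of couplings of $\mu$ and $\nu_\lambda$. Given a \emph{storage fee} $F:\R^N\to\R\cup\{+\infty\}$, the \emph{primal problem} of Bansil and Kitagawa \cite{BK23} is
\begin{equation}\label{eqn: primal}
\pv:=\min_{\lambda\in\Lambda,\ \gamma\in\Pi(\mu,\nu_\lambda)}\int_{X\times Y}c\,d\gamma+F(\lambda).
\end{equation}
With $F^*$ denoting the Legendre transform, their \emph{dual problem} is
\begin{equation}\label{eqn: dual}
\dv:=\sup\Big\{-\int_X\varphi\,d\mu-F^*(\psi)\ \Big|\ (\varphi,\psi)\in C(X)\times\R^N,\ -\varphi(x)-\psi^j\leq c(x,y_j)\Big\}.
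\end{equation}
They prove that $\pv=\dv$ when $F$ is proper, closed and convex with $\dom(F)\subset\Lambda$. In economic terms, $\mu$ describes goods to be stored, the $y_j$ are warehouses, and $\psi^j$ is a price per unit of storage at $y_j$. Strong duality says that such prices can support an optimal allocation.

Convexity rules out opening charges, volume discounts, and renting by the container. It cannot simply be dropped: under the usual hypotheses on $\mu$ and $c$, if $\pv=\dv$ for every linear perturbation of $F$, then $F$ is convex (Proposition \ref{prop: necessity}). Our aim is to determine how large the gap $\pv-\dv$ can be.

We suppose storage is leased from $K$ companies. Company $k$ charges $F_k(\lambda_k)$ for holding the amounts $\lambda_k\in[0,\infty)^N$ at the various sites, so the total fee is
\begin{equation}\label{eqn: fee}
F(\lambda)=\min\Big\{\sum_{k=1}^KF_k(\lambda_k)\ \Big|\ \sum_{k=1}^K\lambda_k=\lambda\Big\}.
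\end{equation}
The $F_k$ need not be convex, continuous, or separable. Every fee treated in \cite{BK23} has this form with $K=1$. If $K=N$ and company $j$ operates only at $y_j$, we obtain the \emph{split} fees $F(\lambda)=\sum_jf_j(\lambda^j)$.

Let $\rho$ bound the height, and $m$ the width, of the nonconvexities of each single $F_k$ (Definition \ref{def: nonconvexity}). Suppose $n\geq2$, and that $c$ has one-sided regularity of order $s\in(0,2]$ with constant $L$ (Definition \ref{def: cost}); the model is $c(x,y)=\abs{x-y}^s$. Our main result, Theorem \ref{thm: gap}, is
\begin{equation}\label{eqn: main}
0\leq\pv-\dv\leq\rho+CL\min\big\{m^{\frac sn},\ (\rho/L)^{\frac{s}{n+s}}\big\},
\end{equation}
where $C$ depends only on $n$. In particular it does not depend on $N$, $K$, $\mu$, or the positions of the warehouses. For convex fees the right hand side is zero. We show that \eqref{eqn: main} has the correct order for every pair $(\rho,m)\in(0,1]^2$, and that the coefficient $1$ of $\rho$ cannot be lowered.

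As an illustration, take the quadratic cost and $N$ warehouses in the unit square. Give each a capacity of order $1/N$ and an arbitrary lower semicontinuous fee schedule of size $O(1/N)$. The individual nonconvexities may add up to a quantity of order one, yet \eqref{eqn: main} gives $\pv-\dv=O(1/N)$.

\subsection{Previous results}

The closest work is \cite{BK23}, whose results we cite with the numbering of the 2019 arXiv version. For convex $F$ it contains strong duality (Theorem 3.3), uniqueness (Corollary 4.5), and the characterization of optimizers (Theorem 4.7). Split fees were studied earlier, without a dual problem, by Crippa, Jimenez, and Pratelli \cite{CJP09}. The subsequent papers \cite{BK21,BK20,Ban20} concern algorithms and quantitative stability, again for convex fees.

The classical approach to nonconvex separable problems is the Shapley--Folkman lemma, used by Starr \cite{Sta69} for approximate equilibria and by Aubin and Ekeland \cite{AE76} for duality gaps; see \cite{UB16,KCA17} for refinements. It allows one exceptional company for each coupling constraint. Here there is a constraint at each warehouse, so the resulting bound has order $\min\{N,K\}\rho$. For split fees this is no better than the trivial estimate, while \eqref{eqn: main} contains $\rho$ only once. Bonnans, Liu, Oudjane, Pfeiffer, and Wan \cite{BLOPW22} obtain a gap of order $1/K$ for any number of constraints by rounding each agent independently. They require a coupling term with Lipschitz gradient, whereas the transport cost need not be differentiable in $\lambda$.

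Our main tool is a rounding result for measures, Theorem \ref{thm: rounding}. In the special case where every company chooses the position of one atom of mass $1/K$, it concerns approximation of a measure by $K$ equal atoms. That case is studied in \cite{Che18,See25}, and we do not claim it as new. The point here is that each company has its own arbitrary list of measures to choose from. Independent sampling does not suffice even in the special case. It gives the squared Wasserstein error $K^{-2/n}$ when $n\geq5$ \cite{FG15}, but gives $K^{-1/2}$ for a measure with two atoms, and $K^{-1}\log K$ for the uniform measure on a square \cite{AKT84}.

Several ideas in the proofs come from elsewhere. Iterated rounding by linear dependence is due to Beck and Fiala \cite{BF81} and B\'ar\'any and Grinberg \cite{BG81}. Lemma \ref{lem: hilbert} is in the spirit of Banaszczyk's vector balancing in Euclidean norms \cite{Ban90}, and moves along directions of concavity as in pipage rounding \cite{AS04}. Lemma \ref{lem: density} adapts the variational construction of power diagrams \cite{AHA98} and its unbalanced version \cite{BSW18}. We compare the Wasserstein distance with a negative Sobolev norm as in \cite{Pey18,AST19}. Lemma \ref{lem: minty} is a form of Minty's change of variables \cite{Min62}, which was applied to general costs in \cite{MPW12}.

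\subsection{Outline}

Section \ref{sec: existence} gives existence of optimizers and identifies $\dv$ with the value of a convexified problem. Section \ref{sec: rounding} is devoted to the rounding theorem, where most of the work lies in dimension two. In Section \ref{sec: gap} we apply it to prove \eqref{eqn: main}. Section \ref{sec: characterization} extends the characterization and uniqueness of optimizers, and Section \ref{sec: sharpness} contains the matching lower bounds.

\subsection{Notation and conventions}

Throughout $n\geq2$, and after rescaling $X\subset Z:=[0,1]^n$. The Borel probability measure $\mu$ is arbitrary unless stated otherwise. The letter $C$ denotes constants depending only on $n$. Components of vectors are written as superscripts, and $\one$ is the vector of ones. We write $\W$ for the quadratic Wasserstein distance, and $\norm{\alpha}:=\abs{\alpha}(Z)$ for the total variation of a signed measure on $Z$.

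For any proper $G:\R^N\to\R\cup\{+\infty\}$, convex or not, we put $\dom(G):=\{G<\infty\}$ and $G^*(\psi):=\sup_\lambda(\inner{\psi}{\lambda}-G(\lambda))$. We write $\psi\in\partial G(\lambda)$ if $G(\lambda)+G^*(\psi)=\inner{\psi}{\lambda}$.

Each $F_k$ is assumed proper and lower semicontinuous, with $\dom(F_k)$ a bounded subset of $[0,\infty)^N$. By compactness, each $F_k$ is bounded below, the minimum in \eqref{eqn: fee} is attained, and $F$ is lower semicontinuous. Also $F^*=\sum_kF_k^*$, and all of these transforms are finite everywhere. We always assume
\begin{equation}\label{eqn: qualification}
\dom(F)\subset\Lambda\qquad\text{or}\qquad\inf_{\lambda\in\dom(F)}\inner{\one}{\lambda}<1<\sup_{\lambda\in\dom(F)}\inner{\one}{\lambda}.
\end{equation}
The first alternative is the convention of \cite{BK23}. The second holds if the warehouses may be left empty and their total capacity exceeds the demand.

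One may also redefine $F$ to be $+\infty$ off $\Lambda$ before forming \eqref{eqn: dual}. We call the resulting value $\dv_\Lambda$; it satisfies $\dv\leq\dv_\Lambda\leq\pv$. We prove upper bounds for $\pv-\dv$ and lower bounds for $\pv-\dv_\Lambda$, so both hold under either convention.

\section{Existence of optimizers}\label{sec: existence}

In this section $c$ is only assumed continuous. We first recall two facts of convex analysis. If $G$ is proper and lower semicontinuous with bounded domain, then $\dom(G^{**})$ is the convex hull of $\dom(G)$, and each $\lambda\in\dom(G^{**})$ has a finite representation
\begin{equation}\label{eqn: representation}
\lambda=\sum_it_iv_i,\qquad G^{**}(\lambda)=\sum_it_iG(v_i),\qquad t_i>0,\quad\sum_it_i=1;
\end{equation}
see \cite[Corollary 3.47]{RW98}. Next, as the $F_k^*$ are finite, \cite[Theorem 16.4]{Roc70} gives
\begin{equation}\label{eqn: convexified fee}
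F^{**}(\lambda)=\min\Big\{\sum_kF_k^{**}(\lambda_k)\ \Big|\ \sum_k\lambda_k=\lambda\Big\}.
\end{equation}

\begin{defin}\label{def: nonconvexity}
For $G$ as above, set $\rho(G):=\sup_{\dom(G^{**})}(G-G^{**})\in[0,\infty]$. We say $G$ is \emph{convex at scale $m\geq0$} if each $\lambda\in\dom(G^{**})$ has a representation \eqref{eqn: representation} in which $\norm{v_i-v_{i'}}_1\leq m$ for all $i,i'$.
\end{defin}

\begin{rmk}
The number $\rho(G)$ is the lack of convexity used in \cite{AE76}. Convexity of $G$ is equivalent to $\rho(G)=0$, and also to convexity at scale $0$. Every $G$ is convex at the scale of the $\ell^1$ diameter of its domain, but a much smaller scale may work. For example, suppose a warehouse of capacity one charges $a$ for each container of size $m$, with $1/m$ an integer. Its fee $a\lceil\lambda^j/m\rceil$ is convex at scale $m$, with lack of convexity $a$.
\end{rmk}

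For $\psi\in\R^N$ let $\psi^{c^*}(x):=\max_j(-c(x,y_j)-\psi^j)$. This is the smallest $\varphi$ admissible with $\psi$ in \eqref{eqn: dual}, hence
\[
\dv=\sup_{\psi\in\R^N}\D(\psi),\qquad\D(\psi):=-\int_X\psi^{c^*}d\mu-F^*(\psi).
\]
A maximizer of $\D$ will be called a \emph{dual maximizer}. Define
\[
E_\psi(x,y_j):=c(x,y_j)+\psi^j+\psi^{c^*}(x)\geq0.
\]
The zero set of $E_\psi(\cdot,y_j)$ is the $j$th \emph{Laguerre cell} of $\psi$. If $\lambda=\sum_k\lambda_k\in\Lambda$ and $\gamma\in\Pi(\mu,\nu_\lambda)$, expanding the definitions gives
\begin{equation}\label{eqn: identity}
\int c\,d\gamma+\sum_kF_k(\lambda_k)-\D(\psi)=\int E_\psi\,d\gamma+\sum_k\big(F_k(\lambda_k)+F_k^*(\psi)-\inner{\psi}{\lambda_k}\big).
\end{equation}
Every term on the right is nonnegative. The same statements hold with $F_k^{**}$ in place of $F_k$, since the two have the same Legendre transform. Finally, for $\lambda\in\Lambda$ put $\Cost(\lambda):=\min_{\gamma\in\Pi(\mu,\nu_\lambda)}\int c\,d\gamma$.

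\begin{prop}\label{prop: existence}
A dual maximizer exists, and
\begin{equation}\label{eqn: convexified}
\dv=\min_{\lambda\in\Lambda}\big(\Cost(\lambda)+F^{**}(\lambda)\big)<\infty.
\end{equation}
If $\dom(F)$ meets $\Lambda$, then $\pv$ is finite and attained.
\end{prop}

\begin{proof}
Taking convex combinations of plans shows $\Cost$ is convex. A plan with right marginal $\nu_\lambda$ can be turned into one with right marginal $\nu_{\lambda'}$ by redirecting mass $\frac12\norm{\lambda-\lambda'}_1$, so $\Cost$ is $\norm{c}_\infty$-Lipschitz for the $\ell^1$ norm. By lower semicontinuity, $\Cost+F$ and $\Cost+F^{**}$ attain their minima on $\Lambda$. This proves the last claim.

Extend $\Cost$ to the hyperplane $\{\inner{\one}{\lambda}=1\}$ by the formula $\min_{\lambda'\in\Lambda}(\Cost(\lambda')+\norm{c}_\infty\norm{\lambda-\lambda'}_1)$, and by $+\infty$ to the rest of $\R^N$. The extension is convex. By \eqref{eqn: qualification} and \cite[Theorem 6.6]{Roc70}, the hyperplane meets the relative interior of $\dom(F^{**})$. Moreover, it meets $\dom(F^{**})$ only in points of $\Lambda$. Hence a minimizer $\bar\lambda$ in \eqref{eqn: convexified} has finite value and minimizes $\Cost+F^{**}$ over $\R^N$. The sum rule \cite[Theorem 23.8]{Roc70} then provides $\psi\in\partial F^{**}(\bar\lambda)$ with $-\psi\in\partial\Cost(\bar\lambda)$. The latter inclusion gives
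\[
\Cost(\bar\lambda)+\inner{\psi}{\bar\lambda}=\min_{\lambda\in\Lambda}\big(\Cost(\lambda)+\inner{\psi}{\lambda}\big)=\int_X\min_j\big(c(x,y_j)+\psi^j\big)d\mu=-\int_X\psi^{c^*}d\mu.
\]
Therefore $\D(\psi)=\Cost(\bar\lambda)+F^{**}(\bar\lambda)$. By \eqref{eqn: convexified fee}, and \eqref{eqn: identity} for the $F_k^{**}$, no value of $\D$ is larger.
\end{proof}

\section{Rounding of measures}\label{sec: rounding}

In this section we fix finite index sets $I_1,\ldots,I_K$, a number $m>0$, and finite nonnegative Borel measures $\alpha_{k,i}$ on $Z$ satisfying
\begin{equation}\label{eqn: small}
\norm{\alpha_{k,i}-\alpha_{k,i'}}\leq m\qquad\text{for all $k$ and all }i,i'\in I_k.
\end{equation}
Let $\T$ be the set of arrays $t=(t_{k,i})$ with $t_{k,i}\geq0$ and $\sum_{i\in I_k}t_{k,i}=1$ for each $k$, and put
\[
\alpha(t):=\sum_{k,i}t_{k,i}\alpha_{k,i}.
\]
We say $k$ is \emph{mixed} in $t$ if at least two of the numbers $t_{k,i}$ are positive. The number of mixed indices is denoted $\#(t)$.

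\begin{thm}\label{thm: rounding}
Suppose $\bar t\in\T$ and $\alpha(\bar t)$ is a probability measure. Then there is $t\in\T$ with $\#(t)\leq1$ such that $\alpha(t)$ is a probability measure and
\[
\W(\alpha(t),\alpha(\bar t))\leq C\min\{1,m^{1/n}\}.
\]
\end{thm}

The following move will be used twice. For each $k$ mixed in $t$, choose $i\neq i'$ with $t_{k,i},t_{k,i'}>0$. Let $e_k$ be the array with entry $1$ at $(k,i)$, entry $-1$ at $(k,i')$, and zeros elsewhere. For $0\neq\xi\in\R^{\#(t)}$ put $e(\xi):=\sum_k\xi^ke_k$. Then $\{\tau\mid t+\tau e(\xi)\in\T\}$ is a compact interval with $0$ in its interior. At either endpoint, the support of $t+\tau e(\xi)$ is strictly contained in that of $t$.

\subsection{Dimension three and higher}

We start with a version of the Shapley--Folkman lemma, which holds in every dimension.

\begin{lem}\label{lem: partition}
Let $A_1,\ldots,A_q$ be a Borel partition of $Z$ into sets of diameter at most $\delta$, and let $t\in\T$ with $\alpha(t)(Z)=1$. Then there is $t'\in\T$ with $\#(t')\leq q$, $\alpha(t')(Z)=1$, and
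\[
\W^2(\alpha(t'),\alpha(t))\leq\delta^2\min\{1,m\,\#(t)\}.
\]
\end{lem}

\begin{proof}
If $\#(t)>q$, the $q$ linear equations $\alpha(e(\xi))(A_l)=0$ have a solution $\xi\neq0$. Move to an endpoint in the direction $e(\xi)$, and repeat. The support shrinks at each step, so we arrive at $t'$ with $\#(t')\leq q$ and $\alpha(t')(A_l)=\alpha(t)(A_l)$ for all $l$. Only indices mixed in $t$ have been altered, so \eqref{eqn: small} gives $\norm{\alpha(t')-\alpha(t)}\leq m\,\#(t)$. Leave the common part of the two measures in place. The remaining mass is at most $\min\{1,m\,\#(t)\}$, and it can be transported within the sets $A_l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: rounding} when $m\geq1$ or $n\geq3$]
If $m\geq1$, use Lemma \ref{lem: partition} with $q=1$. Otherwise choose the integer $l_0$ with $2^{-l_0}\leq m^{1/n}<2^{1-l_0}$. Starting from $\bar t$, apply the lemma to the partitions into dyadic cubes of side $2^{-l}$, for $l=l_0,l_0-1,\ldots,0$ in turn. A step with $l<l_0$ begins with at most $2^{n(l+1)}$ mixed indices, and the final array $t$ has at most one. Since $n\geq3$, the triangle inequality gives
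\[
\W(\alpha(t),\alpha(\bar t))\leq\sqrt n\,2^{-l_0}+\sqrt n\sum_{l<l_0}2^{-l}\big(m2^{n(l+1)}\big)^{1/2}\leq Cm^{1/n}+Cm^{1/2}2^{l_0(\frac n2-1)}\leq Cm^{1/n}.\qedhere
\]
\end{proof}

\subsection{Dimension two}

When $n=2$ all terms of the last sum are equal, and a logarithm is lost. To avoid this we will round in a Hilbert space adapted to $\alpha(\bar t)$.

\begin{lem}\label{lem: hilbert}
Let $H$ be a real Hilbert space, let $h_{k,i}\in H$, and put $Vt:=\sum_{k,i}t_{k,i}h_{k,i}$. Let $d_0\geq d_1\geq\cdots\geq0$. Suppose for each $q\geq0$ there is a subspace $H_q\subset H$ of dimension at most $q$ with
\[
\dist(h_{k,i}-h_{k,i'},H_q)\leq d_q\qquad\text{for all }k,i,i'.
\]
Then for any $\bar t\in\T$ and any linear functionals $A,B$ on arrays, there is $t\in\T$ with $\#(t)\leq1$, $At=A\bar t$, and
\[
\norm{Vt-V\bar t}_H^2+Bt\leq B\bar t+3\sum_{q\geq0}d_q^2.
\]
\end{lem}

\begin{proof}
We may assume $K\geq2$. Define
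\[
G(t):=\norm{Vt-V\bar t}_H^2+Bt,\qquad U(t):=\sum_k\Big(1-\sum_it_{k,i}^2\Big),
\]
and note $0\leq U(t)\leq\#(t)$ on $\T$. For an integer $g\geq2$ let $q:=\lfloor g/2\rfloor-1$ and $a_g:=d_q^2$. We claim that any $t\in\T$ with $\#(t)\leq g$ can be replaced by an element of $\T$ with at most $g-1$ mixed indices, without changing $A$ or increasing $G+a_gU$.

Suppose $\#(t)=g$. The subspace
\[
\Xi:=\{\xi\in\R^g\mid Ae(\xi)=0,\ Ve(\xi)\perp H_q\}
\]
has dimension at least $g-q-1\geq g/2$. Let $P$ be the orthogonal projection onto $H_q^\perp$. The nonnegative quadratic form $\norm{PVe(\xi)}_H^2$ on $\R^g$ has trace at most $ga_g$, and it equals $\norm{Ve(\xi)}_H^2$ on $\Xi$. Hence some unit vector $\xi\in\Xi$ satisfies $\norm{Ve(\xi)}_H^2\leq2a_g$. The coefficient of $\tau^2$ in the quadratic polynomial $(G+a_gU)(t+\tau e(\xi))$ is $\norm{Ve(\xi)}_H^2-2a_g\leq0$. By concavity, its value at one endpoint of the admissible interval is at most its value at $0$. Move to this endpoint, and repeat as long as $g$ indices are mixed. The support shrinks each time, which proves the claim.

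Starting from $t^{(K)}:=\bar t$, the claim produces $t^{(K-1)},\ldots,t^{(1)}$ with $\#(t^{(g)})\leq g$. Write $U_g:=U(t^{(g)})\in[0,g]$. As $a_g$ is nonincreasing, summation by parts yields
\begin{align*}
G(t^{(1)})-G(\bar t)&\leq\sum_{g=2}^Ka_g(U_g-U_{g-1})\leq Ka_K+\sum_{g=2}^{K-1}g(a_g-a_{g+1})\\
&=a_2+\sum_{g=2}^Ka_g\leq3\sum_{q\geq0}d_q^2.\qedhere
\end{align*}
\end{proof}

The measure $\alpha(\bar t)$ may have gaps in its support at many scales. The next lemma fills them in, at a transport cost of at most $m$, with a density of the form $mr^{-2}$ where $r$ is Lipschitz.

\begin{lem}\label{lem: density}
Let $z_1,\ldots,z_J$ be distinct interior points of $Z=[0,1]^2$, and let $b_1,\ldots,b_J>0$. There are a $1$-Lipschitz function $r:Z\to(0,\infty)$ and a Borel partition $A_1,\ldots,A_J$ of $Z$ such that for each $l$,
\[
m\int_{A_l}r^{-2}dz=b_l,\qquad\abs{z-z_l}\leq r(z)\quad\text{for }z\in A_l.
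\]
\end{lem}

\begin{proof}
For $w\in[0,\infty)^J$ consider
\[
\Psi(w):=m\int_Z\log\min_l\big(\abs{z-z_l}^2+w^l\big)dz-\sum_lb_lw^l.
\]
The integrand lies between the integrable function $\log\min_l\abs{z-z_l}^2$ and the constant $\log(2+\max_lw^l)$. Thus $\Psi$ is continuous and tends to $-\infty$ as $\abs{w}\to\infty$, so it has a maximizer $w$.

Suppose $w^l=0$ for some $l$, and increase this coordinate to $\epsilon>0$. The integrand does not decrease anywhere. There is a disc $B\subset Z$ centered at $z_l$ on which, for all small $\epsilon\geq 0$, the minimum is attained by the index $l$. The change in $\Psi$, divided by $\epsilon$, is therefore at least
\[
m\int_B\frac1\epsilon\log\Big(1+\frac{\epsilon}{\abs{z-z_l}^2}\Big)dz-b_l.
\]
Since $\abs{z-z_l}^{-2}$ is not integrable on $B$, Fatou's lemma shows this tends to $+\infty$ as $\epsilon\to0$. This contradicts maximality, hence all $w^l$ are positive.

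Let $r(z):=\min_l(\abs{z-z_l}^2+w^l)^{1/2}$, a minimum of positive $1$-Lipschitz functions. Let $A_l$ be the set where $l$ is the first minimizing index. Ties occur only on finitely many lines, so we may differentiate under the integral to get $0=\partial_l\Psi(w)=m\int_{A_l}r^{-2}dz-b_l$.
\end{proof}

We will also use the inequality of Peyre \cite{Pey18}: if $\sigma,\sigma'$ are compactly supported probability measures on $\R^2$, then
\begin{equation}\label{eqn: peyre}
\W(\sigma,\sigma')\leq2\sup\Big\{\int u\,d(\sigma'-\sigma)\ \Big|\ u\text{ locally Lipschitz},\ \int\abs{\nabla u}^2d\sigma\leq1\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm: rounding} when $n=2$ and $m<1$]
Discard the pairs $(k,i)$ with $\bar t_{k,i}=0$. Push all measures forward by a Borel map from $Z$ to a finite set of interior points, moving no point by more than $\sqrt m$. This preserves \eqref{eqn: small} and changes the distance to be estimated by at most $2\sqrt m$. So we may assume $\alpha(\bar t)=\sum_{l=1}^Jb_l\delta_{z_l}$, with $z_l,b_l$ as in Lemma \ref{lem: density}, and that each $\alpha_{k,i}$ is supported in $\{z_l\}$. Take $r$ and $A_l$ from that lemma. Since $m\int_Zr^{-2}dz=1$, we have $\min_Zr\leq\sqrt m<1$.

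\smallskip
\emph{Step 1: smoothing.} Write $\ell(Q)$ for the side of a closed dyadic square $Q\subset Z$. Let $\mathcal F$ be the family of maximal dyadic squares $W$ with $\ell(W)\leq\min_Wr$. As $\min_Z r>0$, this is a finite tiling of $Z$. Moreover
\begin{equation}\label{eqn: whitney}
\ell(W)\leq r\leq5\ell(W)\qquad\text{on each }W\in\mathcal F.
\end{equation}
Indeed, if $W\neq Z$, its parent has diameter $2\sqrt2\,\ell(W)$ and contains a point where $r<2\ell(W)$. If $W=Z$, use $\min_Zr<1$.

Let $\theta_l:=mb_l^{-1}r^{-2}\one_{A_l}$, which is a probability density. Let $\sigma_l$ be the density obtained by replacing $\theta_l$ with its average on each $W\in\mathcal F$. This averaging moves the mass at $z$ by at most $\sqrt2\,r(z)$, so
\[
\beta_l:=\int_Z\abs{z-z_l}^2\sigma_l\,dz\leq(1+\sqrt2)^2\int_Zr^2\theta_l\,dz\leq\frac{6m\abs{A_l}}{b_l}.
\]
For a signed measure $\eta$ on $\{z_l\}$ put $S\eta:=\sum_l\eta(\{z_l\})\sigma_l$. Define the linear functionals
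\[
At:=\alpha(t)(Z),\qquad Bt:=\sum_l\alpha(t)(\{z_l\})\beta_l.
\]
Identifying densities with measures, for $t\in\T$ with $At=1$ we have
\begin{equation}\label{eqn: smoothing}
\W^2(\alpha(t),S\alpha(t))\leq Bt,\qquad B\bar t\leq6m.
\end{equation}
The density $\sigma:=S\alpha(\bar t)$ equals the average of $mr^{-2}$ on each $W\in\mathcal F$. By \eqref{eqn: whitney},
\begin{equation}\label{eqn: sigma}
\sigma\geq\frac{m}{25\,\ell(W)^2}\qquad\text{a.e. on }W.
\end{equation}

Let $H$ be the space of $u\in H^1((0,1)^2)$ with $\int_Zu\,dz=0$, with norm $\norm{u}_H^2:=\int_Z\abs{\nabla u}^2\sigma\,dz$. It is a Hilbert space, because $\sigma$ is bounded above and away from zero. Let $h_{k,i}\in H$ represent the functional $u\mapsto\int_Zu\,S\alpha_{k,i}\,dz$.

\smallskip
\emph{Step 2: differences of averages.} Let $\mathcal Q$ be the finite family of dyadic squares which strictly contain a member of $\mathcal F$. For $Q\in\mathcal Q$ define
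\[
\omega(Q):=\frac1{\ell(Q)}\sum_{W\in\mathcal F,\ W\subset Q}\ell(W)^3.
\]
Exchanging the order of summation,
\begin{equation}\label{eqn: packing}
\sum_{Q\in\mathcal Q}\omega(Q)=\sum_{W\in\mathcal F}\ell(W)^3\sum_{Q\supsetneq W}\frac1{\ell(Q)}\leq\sum_{W\in\mathcal F}\ell(W)^2=1.
\end{equation}
Let $\norm{u}_H\leq1$, write $u_Q$ for the Lebesgue average of $u$ on $Q$, and let $Q'$ be a child of $Q\in\mathcal Q$. The $L^1$ Poincar\'e inequality on $Q$, the Cauchy--Schwarz inequality, and \eqref{eqn: sigma} give
\[
\abs{u_{Q'}-u_Q}\leq\frac C{\ell(Q)}\int_Q\abs{\nabla u}\,dz\leq\frac C{\ell(Q)}\Big(\int_Q\frac{dz}\sigma\Big)^{1/2}\leq\frac C{\sqrt m\,\ell(Q)}\Big(\sum_{W\subset Q}\ell(W)^4\Big)^{1/2}.
\]
The last factor is at most $\sum_{W\subset Q}\ell(W)^2=\ell(Q)^2$. It is also at most $(\sum_{W\subset Q}\ell(W)^3)^{2/3}=(\ell(Q)\omega(Q))^{2/3}$. Consequently
\begin{equation}\label{eqn: increments}
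\abs{u_{Q'}-u_Q}\leq\frac C{\sqrt m}\min\big\{\ell(Q),\ \omega(Q)^{2/3}\ell(Q)^{-1/3}\big\}.
\end{equation}

\smallskip
\emph{Step 3: the subspaces $H_q$.} List $\mathcal Q$ as $Q_1,Q_2,\ldots$ so that $\omega_j:=\omega(Q_j)$ is nonincreasing, and set $\omega_j:=0$ beyond the end of the list. Given $q\geq0$, let $j:=\lfloor q/3\rfloor$. Consider the functionals $u\mapsto u_{Q'}-u_Q$, where $Q$ is among the first $j$ squares of the list and $Q'$ is a child of $Q$. Let $H_q$ be the span of their representatives in $H$. The four functionals belonging to one square sum to zero, so $\dim H_q\leq3j\leq q$.

Suppose $u\perp H_q$, $\norm{u}_H\leq1$, and $W\in\mathcal F$. Since $u_Z=0$, the number $u_W$ is the sum of the increments $u_{Q'}-u_Q$ along the dyadic chain from $Z$ to $W$. Each side length occurs at most once in this chain, and an increment vanishes unless $\omega(Q)\leq\omega_{j+1}$. By \eqref{eqn: increments},
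\[
\abs{u_W}\leq\frac C{\sqrt m}\sum_{l\geq0}\min\big\{2^{-l},\ \omega_{j+1}^{2/3}2^{l/3}\big\}\leq C\sqrt{\frac{\omega_{j+1}}m},
\]
where we split the sum into two geometric series at $2^{-l}=\omega_{j+1}^{1/2}$. Now $S(\alpha_{k,i}-\alpha_{k,i'})$ is constant on each $W\in\mathcal F$, and has $L^1$ norm at most $m$ by \eqref{eqn: small}. Therefore
\[
\abs{\inner{h_{k,i}-h_{k,i'}}{u}_H}\leq m\max_{W\in\mathcal F}\abs{u_W}\leq C\sqrt{m\,\omega_{j+1}}.
\]
Taking the supremum over such $u$, the hypothesis of Lemma \ref{lem: hilbert} holds with $d_q^2=Cm\,\omega_{\lfloor q/3\rfloor+1}$. By \eqref{eqn: packing}, $\sum_qd_q^2\leq Cm$.

\smallskip
\emph{Step 4: conclusion.} Lemma \ref{lem: hilbert} and \eqref{eqn: smoothing} give $t\in\T$ with $\#(t)\leq1$, $At=1$, and $\norm{Vt-V\bar t}_H^2+Bt\leq Cm$. Note that $Bt\geq 0$. The function $S\alpha(t)-\sigma$ has integral zero, so in \eqref{eqn: peyre} we may subtract from $u$ its average on $Z$. This shows $\W(\sigma,S\alpha(t))\leq2\norm{Vt-V\bar t}_H$. Using \eqref{eqn: smoothing} again,
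\[
\W(\alpha(t),\alpha(\bar t))\leq\sqrt{Bt}+2\norm{Vt-V\bar t}_H+\sqrt{B\bar t}\leq C\sqrt m.\qedhere
\]
\end{proof}

\section{The duality gap}\label{sec: gap}

\subsection{Primal competitors from dual maximizers}

We will round a minimizer of the convexified problem \eqref{eqn: convexified}. To control the effect on the transport cost we need the following condition.

\begin{defin}\label{def: cost}
Let $0<s\leq2$ and $L>0$. The cost $c$ is \emph{$(s,L)$-regular} if there is a Borel map $p:X\times Y\to\R^n$ with $\abs{p}\leq L$ such that
\[
c(x',y)\leq c(x,y)+\inner{p(x,y)}{x'-x}+L\abs{x'-x}^s\qquad\text{for all }x,x'\in X,\ y\in Y.
\]
\end{defin}

\begin{rmk}\label{rmk: costs}
For $s\leq1$ this covers all costs that are $s$-H\"older in $x$, with $p=0$. For $s>1$ it covers costs of class $C^{1,s-1}(Z)$ in $x$, and for $s=2$ all Lipschitz semiconcave costs on $Z$. If $Y\subset Z$, then $\abs{x-y}^s$ is $(s,2\sqrt n)$-regular. No twist or nondegeneracy condition is involved.
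\end{rmk}

\begin{lem}\label{lem: minty}
Let $c$ be $(s,L)$-regular and $0<h\leq1$. There is a Borel map $z_h:X\times Y\to Z$ such that for all $(x,y),(x',y')\in X\times Y$,
\[
c(x,y')+c(x',y)-c(x,y)-c(x',y')\leq7Lh^{s-2}\abs{z_h(x,y)-z_h(x',y')}^2+2Lh^s.
\]
\end{lem}

\begin{proof}
Let $a:=h^{s-2}\geq1$ and $z_h(x,y):=\frac15\big(3x-\frac{p(x,y)}{aL}+\one\big)\in Z$. Put $\xi:=x-x'$ and $\zeta:=5(z_h(x,y)-z_h(x',y'))$. Considering the cases $\abs{\xi}\geq h$ and $\abs{\xi}<h$ shows $\abs{\xi}^s\leq a\abs{\xi}^2+h^s$. By Definition \ref{def: cost} applied twice, the left hand side of the claim is at most
\begin{align*}
-\inner{p(x,y)-p(x',y')}{\xi}+2L\abs{\xi}^s&\leq aL\inner{\zeta-3\xi}{\xi}+2aL\abs{\xi}^2+2Lh^s\\
&=aL\big(\inner{\zeta}{\xi}-\abs{\xi}^2\big)+2Lh^s\leq\tfrac14aL\abs{\zeta}^2+2Lh^s.
\end{align*}
Since $25/4<7$, the proof is complete.
\end{proof}

In the next proposition, note that part (1) places no restriction on the size of the fees.

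\begin{prop}\label{prop: competitors}
Let $c$ be $(s,L)$-regular, let each $F_k$ be convex at scale $m$, and let $\psi$ be a dual maximizer. For each of the statements below, there are $\lambda_1,\ldots,\lambda_K$ with $\lambda:=\sum_k\lambda_k\in\Lambda$ and $\psi\in\partial F_k^{**}(\lambda_k)$ for all $k$, and a plan $\gamma\in\Pi(\mu,\nu_\lambda)$, for which that statement holds.
\begin{enumerate}
\item $\psi\in\partial F_k(\lambda_k)$ for all but at most one $k$, and $\int E_\psi\,d\gamma\leq CLm^{s/n}$.
\item Given an integer $M\geq1$: $\psi\in\partial F_k(\lambda_k)$ for all but at most $M^n$ indices $k$, and $\int E_\psi\,d\gamma\leq CLM^{-s}$.
\item Provided $\inner{\one}{\cdot}$ is constant on each $\dom(F_k)$: $\psi\in\partial F_k(\lambda_k)$ for all $k$, and $\int E_\psi\,d\gamma\leq CLm^{s/n}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\bar\lambda$ be a minimizer in \eqref{eqn: convexified}. Let $\bar\lambda=\sum_k\bar\lambda_k$ attain the minimum in \eqref{eqn: convexified fee}, and let $\bar\gamma$ attain $\Cost(\bar\lambda)$. By \eqref{eqn: identity} for the $F_k^{**}$,
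\begin{equation}\label{eqn: slackness}
E_\psi=0\quad\bar\gamma\text{-a.e.},\qquad\psi\in\partial F_k^{**}(\bar\lambda_k)\quad\text{for all }k.
\end{equation}
If $m=0$ then $F_k=F_k^{**}$ and we are done, so assume $m>0$.

Choose representations $\bar\lambda_k=\sum_{i\in I_k}\bar t_{k,i}v_{k,i}$ as in Definition \ref{def: nonconvexity}. By \eqref{eqn: slackness},
\[
\sum_i\bar t_{k,i}\big(F_k(v_{k,i})+F_k^*(\psi)-\inner{\psi}{v_{k,i}}\big)=0.
\]
The terms are nonnegative and $\bar t_{k,i}>0$, so $\psi\in\partial F_k(v_{k,i})$ for all $i$. For $t\in\T$ put $\lambda_k(t):=\sum_it_{k,i}v_{k,i}$ and $\lambda(t):=\sum_k\lambda_k(t)$. By convexity,
\[
F_k^{**}(\lambda_k(t))\leq\sum_it_{k,i}F_k(v_{k,i})=\inner{\psi}{\lambda_k(t)}-F_k^*(\psi).
\]
Thus $\psi\in\partial F_k^{**}(\lambda_k(t))$ for every $k$, and $\psi\in\partial F_k(\lambda_k(t))$ whenever $k$ is not mixed in $t$.

For $j$ with $\bar\lambda^j>0$, let $\bar\gamma_j$ be the restriction of $\bar\gamma$ to $X\times\{y_j\}$, normalized to have mass one. If $\bar\lambda^j=0$, then all the nonnegative numbers $v_{k,i}^j$ vanish, and we omit such $j$ from the sums below. Given $h\in(0,1]$, define
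\[
\alpha_{k,i}:=\sum_jv_{k,i}^j\,(z_h)_\#\bar\gamma_j.
\]
These measures satisfy \eqref{eqn: small}, and $\alpha(\bar t)=(z_h)_\#\bar\gamma$.

Suppose $t\in\T$ and $\alpha(t)(Z)=1$. Then $\lambda(t)\in\Lambda$, and $\gamma':=\sum_j\lambda(t)^j\bar\gamma_j$ is a probability measure with $(z_h)_\#\gamma'=\alpha(t)$ and right marginal $\nu_{\lambda(t)}$. Also $E_\psi=0$ holds $\gamma'$-a.e. By the gluing lemma \cite[Lemma 7.6]{Vil03}, there is a coupling $\Theta$ of $\bar\gamma$ and $\gamma'$ with
\[
\int\abs{z_h(x,y)-z_h(x',y')}^2d\Theta(x,y,x',y')=\W^2(\alpha(\bar t),\alpha(t)).
\]
Let $\gamma$ be the law of $(x,y')$ under $\Theta$, so that $\gamma\in\Pi(\mu,\nu_{\lambda(t)})$. For $\Theta$-a.e. point,
\begin{align*}
E_\psi(x,y')&\leq E_\psi(x,y')+E_\psi(x',y)-E_\psi(x,y)-E_\psi(x',y')\\
&=c(x,y')+c(x',y)-c(x,y)-c(x',y').
\end{align*}
Hence Lemma \ref{lem: minty} gives
\begin{equation}\label{eqn: transfer}
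\int E_\psi\,d\gamma\leq7Lh^{s-2}\W^2(\alpha(\bar t),\alpha(t))+2Lh^s.
\end{equation}

For (1), take $h:=\min\{1,m^{1/n}\}$ and obtain $t$ from Theorem \ref{thm: rounding}. For (2), take $h:=1/M$ and obtain $t$ from Lemma \ref{lem: partition}, applied to $\bar t$ and the partition of $Z$ into $M^n$ congruent cubes. In both cases $\W(\alpha(\bar t),\alpha(t))\leq Ch$, so \eqref{eqn: transfer} gives $\int E_\psi\,d\gamma\leq CLh^s$.

For (3), start with $h$ and $t$ as in (1). If an index $k$ is mixed, put all of its weight on a single $i\in I_k$. By hypothesis this does not change the mass of $\alpha(t)$. It changes $\alpha(t)$ by at most $m$ in total variation, hence by at most $(n\min\{1,m\})^{1/2}\leq\sqrt n\,h$ in $\W$. We conclude by \eqref{eqn: transfer} as before.
\end{proof}

\subsection{The main estimate}

\begin{thm}[Duality for nonconvex fees]\label{thm: gap}
Let $c$ be $(s,L)$-regular, and let $F$ be given by \eqref{eqn: fee} and satisfy \eqref{eqn: qualification}. Suppose each $F_k$ is convex at scale $m$, with $\rho(F_k)\leq\rho<\infty$. Then both \eqref{eqn: primal} and \eqref{eqn: dual} have optimizers, and
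\[
0\leq\pv-\dv\leq\rho+CL\min\big\{m^{\frac sn},\ (\rho/L)^{\frac s{n+s}}\big\},
\]
where $C$ depends only on $n$.

If the total amount $\inner{\one}{\cdot}$ is constant on each $\dom(F_k)$, then optimizers exist and $0\leq\pv-\dv\leq CLm^{s/n}$, with no assumption on the numbers $\rho(F_k)$.
\end{thm}

\begin{proof}
The lower bound follows from \eqref{eqn: identity}. Once $\pv<\infty$ is known, existence follows from Proposition \ref{prop: existence}. Let $\psi$ be a dual maximizer. If $\psi\in\partial F_k^{**}(\lambda_k)$, then
\[
F_k(\lambda_k)+F_k^*(\psi)-\inner{\psi}{\lambda_k}=F_k(\lambda_k)-F_k^{**}(\lambda_k)\leq\rho(F_k),
\]
and this quantity is zero if $\psi\in\partial F_k(\lambda_k)$. Inserting the competitors from parts (1) and (2) of Proposition \ref{prop: competitors} into \eqref{eqn: identity}, we get
\[
\pv-\dv\leq\rho+CLm^{s/n},\qquad\pv-\dv\leq M^n\rho+CLM^{-s}\quad\text{for every integer }M\geq1.
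\]
If $\rho=0$, let $M\to\infty$. Otherwise choose $M:=\max\{1,\lfloor(L/\rho)^{1/(n+s)}\rfloor\}$. Then
\[
M^n\rho\leq\rho+L(\rho/L)^{\frac s{n+s}},\qquad M^{-s}\leq4(\rho/L)^{\frac s{n+s}},
\]
which proves the first assertion. The second follows in the same way from part (3).
\end{proof}

\begin{rmk}
Taking $K=1$ and $F$ convex gives the strong duality of \cite[Theorem 3.3]{BK23}. In that case no rounding takes place, and continuity of $c$ is enough, by Proposition \ref{prop: existence}. For a single nonconvex company, the first estimate says no more than the trivial bound $\pv-\dv\leq\rho$. Its content is that the nonconvexities of different companies do not accumulate.
\end{rmk}

\section{Characterization of optimizers}\label{sec: characterization}

For convex fees, optimizers are characterized by two conditions: $\psi\in\partial F(\lambda)$, and each warehouse is supplied from its Laguerre cell. We now show both conditions persist up to the error in Theorem \ref{thm: gap}.

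\begin{thm}\label{thm: characterization}
Under either set of hypotheses in Theorem \ref{thm: gap}, let $\epsilon$ be the corresponding upper bound for $\pv-\dv$. For $\lambda\in\Lambda$, $\gamma\in\Pi(\mu,\nu_\lambda)$ and $\psi\in\R^N$, set
\[
R(\gamma,\lambda,\psi):=\int E_\psi\,d\gamma+\big(F(\lambda)+F^*(\psi)-\inner{\psi}{\lambda}\big).
\]
Then $(\gamma,\lambda,\psi)$ minimizes $R$ if and only if $(\gamma,\lambda)$ is a primal minimizer and $\psi$ is a dual maximizer. In this case $R(\gamma,\lambda,\psi)=\pv-\dv\leq\epsilon$, and in particular
\begin{enumerate}
\item[(i)] $F(\lambda')\geq F(\lambda)+\inner{\psi}{\lambda'-\lambda}-\epsilon$ for all $\lambda'\in\R^N$;
\item[(ii)] $\gamma(\{E_\psi>\tau\})\leq\epsilon/\tau$ for all $\tau>0$.
\end{enumerate}
Conversely, for any such triple, $(\gamma,\lambda)$ and $\psi$ are each optimal up to an error of at most $R(\gamma,\lambda,\psi)$.
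\end{thm}

\begin{proof}
Apply \eqref{eqn: identity} to a decomposition of $\lambda$ attaining \eqref{eqn: fee}. This gives
\[
R(\gamma,\lambda,\psi)=\Big(\int c\,d\gamma+F(\lambda)-\pv\Big)+(\pv-\dv)+\big(\dv-\D(\psi)\big).
\]
All three terms are nonnegative, and the first and last vanish exactly at optimizers. This proves the equivalence and the converse. Both terms in the definition of $R$ are nonnegative, so at optimizers each is at most $\epsilon$. Now (i) follows from the definition of $F^*$, and (ii) from Markov's inequality.
\end{proof}

If $F$ is convex we may take $\epsilon=0$. When Laguerre cells overlap only in $\mu$-null sets, we then recover conditions (i) and (ii) of \cite[Theorem 4.7]{BK23} and their sufficiency.

Minimizers for a nonconvex fee need not be unique. However, for the quadratic cost they all lie close to a single map. The first inequality below is a coercivity estimate of a known type; see Ford \cite{For26} and the work of M\'erigot discussed there. We include a short proof.

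\begin{cor}\label{cor: uniqueness}
Let $c(x,y)=\abs{x-y}^2$ and $Y\subset Z$, and suppose $\mu$ has a density bounded by $\beta$. Suppose each $F_k$ is convex at scale $m$ with $\rho(F_k)\leq\rho<\infty$. Let $\psi$ be a dual maximizer, and let $T_\psi:X\to Y$ be a Borel map with $E_\psi(x,T_\psi(x))\equiv0$. Then every primal minimizer $(\gamma,\lambda)$ satisfies
\[
\int\abs{y-T_\psi(x)}\,d\gamma\leq n\sqrt{2\beta(\pv-\dv)}\leq C\sqrt\beta\,\big(\sqrt\rho+m^{1/n}\big).
\]
\end{cor}

\begin{proof}
Define the convex function $u(x):=\max_j\big(\inner{x}{y_j}-\frac12(\abs{y_j}^2+\psi^j)\big)$ on $\R^n$. For $(x,y)\in X\times Y$ and $w\in\R^n$,
\[
u(x+w)\geq u(x)+\inner{y}{w}-\tfrac12E_\psi(x,y).
\]
Let $\mathbf e_i$ be a coordinate vector, $\tau>0$, and $w=\pm\tau\mathbf e_i$. Adding this inequality for $(y,w)$ and for $(T_\psi(x),-w)$ gives
\[
\tau\abs{y^i-T_\psi(x)^i}\leq u(x+\tau\mathbf e_i)+u(x-\tau\mathbf e_i)-2u(x)+\tfrac12E_\psi(x,y).
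\]
On any line parallel to $\mathbf e_i$, the function $u$ is convex with slopes in $[0,1]$. So the second difference is nonnegative, and its integral over the line is at most $\tau^2$. By Fubini's theorem and Theorem \ref{thm: characterization},
\[
\int\abs{y^i-T_\psi(x)^i}\,d\gamma\leq\beta\tau+\frac{\pv-\dv}{2\tau}.
\]
Take the infimum in $\tau$, sum over $i$, and apply Theorem \ref{thm: gap} with $s=2$.
\end{proof}

\section{Sharpness}\label{sec: sharpness}

\subsection{Necessity of convexity for exact duality}

We first show that some error term is unavoidable for every nonconvex fee on $\Lambda$.

\begin{prop}\label{prop: necessity}
Suppose $\mu$ is absolutely continuous, each $c(\cdot,y_j)$ is $C^1$, and $\nabla_xc(x,y_j)\neq\nabla_xc(x,y_{j'})$ whenever $j\neq j'$. Let $\dom(F)\subset\Lambda$. If $\pv=\dv$ for the fee $F+\inner{a}{\cdot}$ for every $a\in\R^N$, then $F$ is convex.
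\end{prop}

\begin{proof}
Under these hypotheses on $\mu$ and $c$, the primal problem has a unique minimizer for each proper, closed, convex fee with domain in $\Lambda$ \cite[Corollary 4.5]{BK23}. Let $\lambda$ lie in the relative interior of $\dom(F^{**})$, and choose $-a\in\partial(\Cost+F^{**})(\lambda)$. Then $\lambda$ is the unique minimizer of $\Cost+F^{**}+\inner{a}{\cdot}$. Let $\lambda'$ minimize the larger function $\Cost+F+\inner{a}{\cdot}$. By \eqref{eqn: convexified} and the hypothesis, the two minimum values agree. Hence $\lambda'=\lambda$ and $F(\lambda)=F^{**}(\lambda)$.

Any other point of $\dom(F^{**})$ is the endpoint of a segment from the relative interior, along which $F^{**}$ is continuous \cite[Theorem 7.5]{Roc70}. Lower semicontinuity of $F$ gives $F\leq F^{**}$ there as well. Thus $F=F^{**}$.
\end{proof}

\subsection{Lower bounds for the gap}

Let $\mu$ be Lebesgue measure on $X=Z$, and let $c(x,y)=\abs{x-y}^s$ with $0<s\leq2$. Consider all finite sets $Y\subset Z$ and split fees $\sum_jf_j(\lambda^j)$ satisfying \eqref{eqn: qualification}, in which each $f_j$ is lower semicontinuous, is concave on its domain $[0,b_j]$, and has $b_j\leq m$ and $\rho(f_j)\leq\rho$. Let $\mathfrak g(\rho,m)$ be the supremum of $\pv-\dv_\Lambda$ over these problems. Theorem \ref{thm: gap} applies to all of them with $L=2\sqrt n$.

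\begin{thm}\label{thm: sharpness}
There is $\kappa>0$, depending only on $n$ and $s$, such that for all $\rho,m\in(0,1]$,
\[
\mathfrak g(\rho,m)\geq\kappa\min\big\{m^{\frac sn},\rho^{\frac s{n+s}}\big\}\qquad\text{and}\qquad\mathfrak g(\rho,m)\geq\min\{\rho,\kappa\}.
\]
Consequently $\mathfrak g(\rho,m)$ is comparable to $\rho+\min\{m^{s/n},\rho^{s/(n+s)}\}$, with constants depending only on $n$ and $s$. Moreover $\lim_{m\to0}\mathfrak g(\rho,m)=\rho$ when $\rho\leq\kappa$.
\end{thm}

\begin{proof}
Suppose $\lambda=\sum_it_iv_i$ is a convex combination of vectors $v_i\in\Lambda$. For every $\psi$ we have $-\int\psi^{c^*}d\mu\leq\Cost(\lambda)+\inner{\psi}{\lambda}$, and $\sup_{v\in\Lambda}(\inner{\psi}{v}-F(v))\geq\inner{\psi}{\lambda}-\sum_it_iF(v_i)$. Hence
\begin{equation}\label{eqn: dual upper}
\dv_\Lambda\leq\Cost(\lambda)+\sum_it_iF(v_i).
\end{equation}

For the first inequality, put $m':=\min\{m,\rho^{n/(n+s)}\}$, $J:=\lceil1/m'\rceil\leq2/m'$, and $a:=J^{-1-s/n}\leq\rho$. Divide $Z$ into $N=M^n>J$ congruent cubes, and let $Y$ be the set of their centers. Give each warehouse capacity $1/J\leq m$ and opening charge $a$. That is, $f_j(0)=0$ and $f_j=a$ on $(0,1/J]$, so that $\rho(f_j)=a$.

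The vector $\one/N$ is the average of the vectors in $\Lambda$ having $J$ entries equal to $1/J$, and each of these has fee $aJ$. By \eqref{eqn: dual upper},
\[
\dv_\Lambda\leq aJ+(\sqrt n/M)^s.
\]
On the other hand, a plan with finite fee uses some number $g\geq J$ of warehouses, and pays the fee $ag$. If $g\geq2J$, this is at least $aJ+J^{-s/n}$. If $g<2J$, the balls of radius $\frac12(4J)^{-1/n}$ about the warehouses in use cover at most half of $Z$. The transport cost is then at least $2^{-1-s}(4J)^{-s/n}\geq J^{-s/n}/32$. In either case $\pv\geq aJ+J^{-s/n}/32$. Letting $M\to\infty$ gives $\mathfrak g(\rho,m)\geq(m')^{s/n}/64$.

For the second inequality, let $y_\pm:=(\frac12\pm\frac14,\frac12,\ldots,\frac12)$ and
\[
c_0:=\int_Z\abs{x-y_+}^sdx=\int_Z\abs{x-y_-}^sdx,\qquad c_1:=\int_Z\min_\pm\abs{x-y_\pm}^sdx<c_0.
\]
Fix $\epsilon>0$ and an integer $J\geq1/m$. Place $J$ warehouses of capacity $1/J$ near $y_-$, and $J+1$ warehouses of capacity $1/(J+1)$ near $y_+$. Choose them close enough that their cost functions are uniformly within $\epsilon$ of $c(\cdot,y_-)$ and $c(\cdot,y_+)$ respectively. Let $f_j$ be zero when the warehouse is empty or full, and equal to $\rho$ in between.

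The only solutions of $\frac iJ+\frac{i'}{J+1}=1$ in nonnegative integers are $(J,0)$ and $(0,J+1)$. So exactly two vectors of $\Lambda$ have zero fee, and each uses only one of the two groups. All other vectors have fee at least $\rho$. Thus $\pv\geq\min\{c_0,c_1+\rho\}-\epsilon$. The midpoint of the two vectors can be supplied by sending each half of $Z$ to the nearer group, so \eqref{eqn: dual upper} gives $\dv_\Lambda\leq c_1+\epsilon$. Letting $\epsilon\to0$, we find $\mathfrak g(\rho,m)\geq\min\{\rho,c_0-c_1\}$.

Both examples satisfy the second alternative in \eqref{eqn: qualification}. We may therefore take $\kappa:=\min\{1/64,c_0-c_1\}$. The remaining claims follow by combining these bounds with Theorem \ref{thm: gap}.
\end{proof}

\end{document}
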